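# A Constant Factor Guarantee for Penalty Continuation in the Nearest Low Rank Correlation Matrix Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far from optimal the majorized penalty approach of Gao and Sun can end when it computes a nearest correlation matrix of prescribed rank. We consider positive weights and no bounds on the off-diagonal entries. Start from the solution without the rank constraint, take a small penalty parameter, and increase it geometrically. We prove that every descending sequence of local minimizers of the penalized problems then stays within a constant factor of the Lagrangian dual bound, and hence of the optimal value. The factor is large, but it depends only on the growth rate and the ratio of the weights. The same holds in expectation for a single loop version of the method, which raises the parameter slowly and also tries an arbitrarily small random tilt of one eigenvector. For equal weights, whenever the eigenvalue test of Gao and Sun certifies a global solution, their original iteration converges to it linearly from every starting point, for an explicit interval of penalty parameters.

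**Key words:** correlation matrix, rank constraint, penalty continuation, approximation ratio, duality gap

## 1 Introduction

A correlation matrix of rank $r$ can be simulated with $r$ random factors. For this reason, market models are often calibrated by replacing an estimated matrix with a nearby correlation matrix of low rank [14, 18].

Let $\mathcal S^n$ be the space of $n\times n$ symmetric matrices, with the trace inner product and the Frobenius norm $\|\cdot\|$. Let $\Omega:=\{X\in\mathcal S^n \mid X\succeq 0,\ X_{ii}=1 \text{ for all } i\}$. Given $C\in\mathcal S^n$, a weight matrix $H\in\mathcal S^n$ with positive entries and an integer $1\le r<n$, we consider

$$\bar\theta:=\min\Big\{\theta(X):=\tfrac12\|H\circ(X-C)\|^2 \;\Big|\; X\in\Omega,\ \operatorname{rank}(X)\le r\Big\}, \tag{1}$$

where $\circ$ is the Hadamard product. Equal weights correspond to $H=E$, the matrix of all ones.

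Local methods for (1) include row by row majorization [14], geometric optimization [7] and a sequential Newton method [10]. The dual method of Zhang and Wu [18] finds a global solution when a certain eigenvalue gap is present. Convex envelope methods [8] are exact under conditions of the same kind.

Gao and Sun [5] replace (1) by the penalized problem

$$\min_{X\in\Omega}\ f_c(X):=\theta(X)+c\,t(X),\qquad t(X):=\lambda_{r+1}(X)+\dots+\lambda_n(X), \tag{2}$$

where $\lambda_1(X)\ge\dots\ge\lambda_n(X)$ are the eigenvalues of $X$. Their majorized penalty approach (MPA) linearizes the concave function $t$ and solves a convex problem at each iteration. They prove that its accumulation points are B-stationary, and in their implementation they increase $c$ geometrically. Separately, they introduce a Lagrangian dual problem. It gives a lower bound $\underline\theta\le\bar\theta$ and an eigenvalue test for global optimality.

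Later theory has concentrated on exactness of the penalty. Bi and Pan [2] proved that (1) and (2) have the same global minimizers for large $c$, and gave error bounds for a multi-stage convex relaxation. Qian, Pan and Liu [15] treated further constraint sets, and Yagishita and Gotoh [17] studied exactness at d-stationary points. Exactness does not say how good a local minimizer is, and for large $c$ the local minimizers can be arbitrarily bad. For linear objectives, Grothendieck type inequalities bound the error of local optima by terms of order $1/r$ [9, 11]. Such bounds give no ratio for (1), whose optimal value may be near zero. We know of no earlier worst case bound, independent of $n$ and $r$, on the approximation ratio of the MPA or on the ratio $\bar\theta/\underline\theta$.

In the equally weighted experiments of [5], however, the MPA always ends close to a dual bound. This suggests a question: *does the Lagrangian dual problem control where the penalty method ends?* We show that it does. Let $\kappa:=(\max H_{ij}/\min H_{ij})^2$, and start from the minimizer of $\theta$ on $\Omega$ with an explicit small parameter $c_0$.

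- Suppose that $c$ is multiplied by $\rho>1$ at each stage, and that each stage descends to a local minimizer of (2). Then every accumulation point is feasible for (1) and has value at most $K\kappa^2\rho^4\underline\theta$, where $K$ is an absolute constant (Theorem 3.4).
- Suppose that $c$ grows by a suitably small factor $1+\Theta(1/(n+\kappa))$ per iteration, and that each MPA step is compared with a step using one randomly tilted eigenvector. Then the bound $2K\kappa^2\underline\theta$ holds in expectation, and no local minimizers need be computed. The tilt may be arbitrarily small if $c$ grows more slowly (Theorem 3.6).
- Suppose that $H=E$ and that the eigenvalue test of [5] succeeds. Then, on an explicit interval of parameters, each unmodified MPA step shrinks the distance to the global solution by a fixed factor. Slow enough continuation also finds that solution (Theorems 4.1 and 4.2).

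The first two results need no assumption on $C$ or $r$. Our value of $K$ is about $1.5\times10^8$, so their content is the independence of $n$, $r$ and $C$. They do not predict the small gaps seen in practice.

The proof compares $c$ with $\lambda_r(X)$. While $c$ is much smaller, a stationary point yields a good dual solution. Once $c$ is much larger, the penalty term at a local minimizer is a small part of $f_c$, so raising $c$ costs little. The passage between the two regimes is short, because after the first one ends $\lambda_r(X)$ can grow only like $\sqrt c$. Several tools have precedents. Separation of singular values is used to certify stationary points in [12, 18], and averaging over random tangent directions is used in [11]. Nearly active subgradients [13] and noise [6] are known devices for leaving poor stationary points.

Section 2 fixes the notation and estimates the dual bound. Section 3 proves the constant factor guarantees, and Section 4 treats the certified case. Section 5 gives examples that show the role of the hypotheses, and Section 6 concludes.

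## 2 Preliminaries

Put $\mu:=\min H_{ij}^2$ and $L:=\max H_{ij}^2$, so that $\kappa=L/\mu$. For all $X,X'\in\mathcal S^n$,

$$\tfrac\mu2\|X'-X\|^2\le\theta(X')-\theta(X)-\langle\nabla\theta(X),X'-X\rangle\le\tfrac L2\|X'-X\|^2, \tag{3}$$

$$\|\nabla\theta(X)\|^2\le 2L\,\theta(X),\qquad \mu\|X-C\|^2\le2\,\theta(X). \tag{4}$$

By a *projector* we mean an orthogonal projector of rank $r$. By Fan's theorem [4], $t(X)$ is the minimum of $\langle I-P,X\rangle$ over all projectors $P$. If $X=\sum_i\lambda_i(X)p_ip_i^T$ is a spectral decomposition, the minimum is attained at $P=\sum_{i\le r}p_ip_i^T$. We call such a $P$ a *leading projector* of $X$.

Fix $\widehat H\in\mathcal S^n$ with $H_{ij}\le\widehat H_{ij}\le\sqrt L$ for all $i,j$. This covers the majorizing weights used in [5]. For $X\in\Omega$, $c\ge0$ and any projector $P$, define

$$\mathcal M_c(X,P):=\operatorname*{argmin}_{X'\in\Omega}\Big\{\theta(X)+\langle\nabla\theta(X),X'-X\rangle+\tfrac12\|\widehat H\circ(X'-X)\|^2+c\langle I-P,X'\rangle\Big\}.$$

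The function minimized here lies between $f_c(X')$ and

$$m_P(X'):=\theta(X)+\langle\nabla\theta(X),X'-X\rangle+\tfrac L2\|X'-X\|^2+c\langle I-P,X'\rangle .$$

Consequently,

$$f_c(X')\le m_P(X')\quad\text{and}\quad f_c(\mathcal M_c(X,P))\le m_P(X')\qquad\text{for all }X'\in\Omega. \tag{5}$$

An MPA step maps $X$ to $\mathcal M_c(X,P)$, where $P$ is a leading projector of $X$. It does not increase $f_c$. The point $X$ is B-stationary in the sense of [5] exactly when $X=\mathcal M_c(X,P)$ for some leading projector $P$, that is, when

$$\langle\nabla\theta(X)+c(I-P),X'-X\rangle\ge0\qquad\text{for all }X'\in\Omega. \tag{6}$$

Every local minimizer of (2) is B-stationary, since it also minimizes the convex majorant, which equals $f_c$ at $X$.

Let $\mathcal S^n(r)$ be the set of symmetric matrices of rank at most $r$. The dual function of [5, Section 4] is

$$V(y,Y):=\inf_{X\succeq0,\ Z\in\mathcal S^n(r)}\Big\{\theta(X)+\theta(Z)+\sum_iy_i(1-X_{ii})+\langle Y,Z-X\rangle\Big\}.$$

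It counts $\theta$ twice, so the *dual bound* is $\underline\theta:=\frac12\sup V\le\bar\theta$. Since $I\in\Omega$ is positive definite, convex duality eliminates $y$:

$$2\underline\theta=\sup_{Y\in\mathcal S^n}\Big[\min_{X'\in\Omega}\{\theta(X')-\langle Y,X'\rangle\}+\min_{Z\in\mathcal S^n(r)}\{\theta(Z)+\langle Y,Z\rangle\}\Big]. \tag{7}$$

**Lemma 2.1** *For all $X\in\Omega$ and $N\in\mathcal S^n$,*

$$\underline\theta\ \ge\ \theta(X)+\min_{X'\in\Omega}\Big\{\langle\nabla\theta(X)+N,X'-X\rangle+\tfrac\mu4\|X'-X\|^2\Big\}+\min_{Z\in\mathcal S^n(r)}\Big\{\tfrac\mu4\|Z-X\|^2-\langle N,Z-X\rangle\Big\}.$$

**Proof.** Take $Y=-\nabla\theta(X)-2N$ in (7). Add $\langle Y,X\rangle$ to the first minimum and subtract it from the second. Bound $\theta(X')$ and $\theta(Z)$ from below by (3), and divide by two. □

Let $X^0$ minimize $\theta$ on $\Omega$. With $X=X^0$ and $N=0$, the first minimum in Lemma 2.1 is zero. The Eckart–Young theorem then gives

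$$\underline\theta\ge\theta(X^0)+\tfrac\mu4\sum_{j>r}\lambda_j(X^0)^2 .$$

If $t(X^0)=0$, then $X^0$ solves (1) and $\underline\theta=\bar\theta$. We assume from now on that $t(X^0)>0$, and choose

$$0<c_0\le\frac{\mu\sum_{j>r}\lambda_j(X^0)^2}{4\,t(X^0)},\qquad\text{so that}\qquad 0<f_{c_0}(X^0)\le\underline\theta. \tag{8}$$

## 3 The majorized penalty approach with continuation

### 3.1 Two descent estimates

The first estimate is useful when $c$ is small. For $X\in\Omega$ and $c>0$, let

$$\nu_c(X):=\#\{i\le r\mid\lambda_i(X)\le5c/\mu\}.$$

**Proposition 3.1** *Let $X\in\Omega$ and $c>0$. Let $P$ be a leading projector of $X$ and put $X^+:=\mathcal M_c(X,P)$. Then*

$$f_c(X)\le\underline\theta+\frac{2c^2}{\mu}\nu_c(X)+2\kappa\big(f_c(X)-f_c(X^+)\big). \tag{9}$$

**Proof.** Write $Q=I-P$ and $\lambda_i=\lambda_i(X)$. Since $\langle Q,X\rangle=t(X)$, Lemma 2.1 with $N=cQ$ gives $f_c(X)\le\underline\theta+\Delta_1+\Delta_2$, where

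$$\Delta_1:=-\min_{X'\in\Omega}\Big\{\langle\nabla\theta(X)+cQ,X'-X\rangle+\tfrac\mu4\|X'-X\|^2\Big\},\qquad \Delta_2:=\max_{Z\in\mathcal S^n(r)}\Big\{c\langle Q,Z\rangle-\tfrac\mu4\|Z-X\|^2\Big\}.$$

Let $X'$ attain the minimum and put $s=1/(2\kappa)$. Since $Ls/2=\mu/4$, we have

$$m_P\big(X+s(X'-X)\big)=f_c(X)-s\Delta_1 .$$

By (5), $\Delta_1\le2\kappa(f_c(X)-f_c(X^+))$.

Next put $b=2c/\mu$. The function maximized in $\Delta_2$ equals

$$\tfrac\mu4\big(\|X+bQ\|^2-\|Z-X-bQ\|^2-\|X\|^2\big).$$

By the Eckart–Young theorem, $4\Delta_2/\mu$ is therefore the sum of the $r$ largest squared eigenvalues of $X+bQ$, minus $\|X\|^2$. The eigenvalues of $X+bQ$ are $\lambda_1,\dots,\lambda_r,\lambda_{r+1}+b,\dots,\lambda_n+b$, and all are nonnegative. The $r$ largest arise from $\lambda_1,\dots,\lambda_r$ by exchanging some $\lambda_i$ with $i\le r$ for equally many $\lambda_j+b$ with $j>r$. Summing over the exchanged pairs and using $\lambda_j\le\lambda_i$, we get

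$$\frac{4\Delta_2}{\mu}\le\sum_{(i,j)}\big[(\lambda_j+b)^2-\lambda_j^2-\lambda_i^2\big]\le\sum_{(i,j)}\big[2b^2-(\lambda_i-b)^2\big].$$

Each term is at most $2b^2$, and it is negative if $\lambda_i>5b/2=5c/\mu$. Thus $\Delta_2\le2c^2\nu_c(X)/\mu$. □

In particular, a B-stationary point with $\lambda_r(X)>5c/\mu$ satisfies $f_c(X)\le\underline\theta$.

The second estimate is useful when $c$ is large. Fix $0<\delta\le1/(4\sqrt n)$ and a spectral decomposition $X=\sum_i\lambda_ip_ip_i^T$ of $X\in\Omega$. For independent uniform signs $\xi_{r+1},\dots,\xi_n$, put

$$v:=\sqrt{\lambda_r}\,p_r,\qquad a:=\sum_{j>r}\xi_j\sqrt{\lambda_j}\,p_j .$$

If $t(X)>0$, the *tilted projector* $P_\xi$ is the projector onto the span of $p_1,\dots,p_{r-1}$ and $v+\delta a$. If $t(X)=0$, it is the leading projector $\sum_{i\le r}p_ip_i^T$.

**Proposition 3.2** *For all $X\in\Omega$ and $c>0$,*

$$\mathbb E\,f_c(\mathcal M_c(X,P_\xi))\le f_c(X)-\frac{\delta^2}{2}\Big(c\,t(X)-\frac{242\,L\,\lambda_r(X)}{c}\,f_c(X)\Big). \tag{10}$$

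*If $X$ is a local minimizer of (2), then*

$$c\,t(X)\le\frac{242\,L\,\lambda_r(X)}{c}\,f_c(X). \tag{11}$$

**Proof.** Write $\lambda=\lambda_r(X)$ and $t=t(X)$. Both claims are clear if $t=0$, so let $t>0$. Put $T:=\sum_{j>r}\lambda_jp_jp_j^T$ and $\omega_i:=\sqrt{T_{ii}}$. Then $\mathbb Ea=0$, $\mathbb E\,aa^T=T$, and

$$\|a\|^2=\sum_i\omega_i^2=t\le n\lambda,\qquad\|T\|^2\le\lambda t,\qquad\delta|a_i|\le\delta\sqrt n\,\omega_i\le\omega_i/4 .$$

*Step 1: a comparison point.* We move variance from $T$ to the $r$th factor. Let $\mathcal I:=\{i\mid|v_i|<\omega_i\}$. Define $u\in\mathbb R^n$ and numbers $\phi_i>-1$ as follows.

- For $i\in\mathcal I$, let $u_i=\delta a_i$ and $(1+\phi_i)^2=1-(2\delta v_ia_i+\delta^2a_i^2)/\omega_i^2$.
- For $i\notin\mathcal I$, let $v_i+u_i=\operatorname{sign}(v_i)\sqrt{v_i^2+3\delta^2\omega_i^2}$ and $(1+\phi_i)^2=1-3\delta^2$.

For $i\in\mathcal I$, put $x=\delta a_i/\omega_i$ and $z=2xv_i/\omega_i+x^2$. Then $|x|\le1/4$, $\mathbb Ex^2=\mathbb Ez=\delta^2$, and $|z|\le9|x|/4\le9/16$. So $\phi_i$ is well defined, and

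$$|\phi_i|=\frac{|z|}{1+\sqrt{1-z}}\le\sqrt2\,|x|,\qquad 2\phi_i=-z-\phi_i^2 .$$

For $i\notin\mathcal I$, the numbers $\phi_i$ and $u_i$ are deterministic, with $|\phi_i|\le2\delta^2$ and $|u_i|\le\frac32\delta^2\omega_i\le\delta\omega_i$. It follows that, for all $i$,

$$|\mathbb E\phi_i|\le2\delta^2,\qquad\mathbb E\phi_i^2\le2\delta^2,\qquad|\phi_i|\le\tfrac12, \tag{12}$$

and that

$$\|\mathbb Eu\|\le\tfrac32\delta^2\sqrt t,\qquad\mathbb E\|u\|^2\le\delta^2t,\qquad\|u\|^2\le2\delta^2t\le\lambda/8. \tag{13}$$

Let $D:=\operatorname{diag}(1+\phi_1,\dots,1+\phi_n)$ and

$$X_\xi:=\sum_{i<r}\lambda_ip_ip_i^T+(v+u)(v+u)^T+DTD .$$

By construction, $(v_i+u_i)^2+(1+\phi_i)^2\omega_i^2=v_i^2+\omega_i^2$ for every $i$. Hence $X_\xi\in\Omega$.

*Step 2: the penalty.* Since $I-P_\xi$ annihilates $p_1,\dots,p_{r-1}$ and $v+\delta a$,

$$\langle I-P_\xi,X_\xi\rangle\le\sum_i\big[(u_i-\delta a_i)^2+(1+\phi_i)^2\omega_i^2\big].$$

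For $i\in\mathcal I$, the $i$th term has mean $(1-\delta^2)\omega_i^2$. For $i\notin\mathcal I$, its mean is $u_i^2+\delta^2\omega_i^2+(1-3\delta^2)\omega_i^2\le(1-\delta^2)\omega_i^2$. Therefore

$$\mathbb E\langle I-P_\xi,X_\xi\rangle\le(1-\delta^2)\,t. \tag{14}$$

*Step 3: the displacement.* Put $F(w):=(v+w)(v+w)^T-vv^T$ and $\Phi_{ij}:=\phi_i+\phi_j+\phi_i\phi_j$. Then

$$X_\xi-X=F(u)+\Phi\circ T .$$

If $\|w\|^2\le\lambda/8$, then $\|F(w)\|\le(2\sqrt\lambda+\|w\|)\|w\|\le2.4\sqrt\lambda\,\|w\|$. Moreover, $\mathbb EF(u)=F(\mathbb Eu)+\delta^2T_{\mathcal I}$, where $T_{\mathcal I}$ is $T$ with the entries outside $\mathcal I\times\mathcal I$ set to zero. By (12), $|\mathbb E\Phi_{ij}|\le6\delta^2$ and $(\mathbb E\Phi_{ij}^2)^{1/2}\le\frac52\sqrt2\,\delta\le3.6\,\delta$. Together with (13), these bounds give

$$\|\mathbb E(X_\xi-X)\|\le(3.6+1+6)\,\delta^2\sqrt{\lambda t}\le11\,\delta^2\sqrt{\lambda t},$$

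$$\mathbb E\|X_\xi-X\|^2\le(2.4+3.6)^2\,\delta^2\lambda t=36\,\delta^2\lambda t .$$

*Step 4: conclusion.* By Step 3 and (14),

$$\mathbb E\,m_{P_\xi}(X_\xi)\le f_c(X)+\delta^2\big(11\|\nabla\theta(X)\|\sqrt{\lambda t}+18L\lambda t-ct\big).$$

By (4) and the arithmetic-geometric mean inequality,

$$11\|\nabla\theta(X)\|\sqrt{\lambda t}\le\frac{ct}2+\frac{121L\lambda}{c}\,\theta(X).$$

Also $18L\lambda t\le(121L\lambda/c)\,ct$. Thus $\mathbb E\,m_{P_\xi}(X_\xi)$ is at most the right side of (10), and (10) follows from (5).

Finally, each of the finitely many points $X_\xi$ tends to $X$ as $\delta\to0$. If $X$ is a local minimizer, then $f_c(X)\le f_c(X_\xi)\le m_{P_\xi}(X_\xi)$ for small $\delta$. Taking expectations gives (11). □

The next lemma connects the two estimates. Once the middle term of (9) accounts for a fixed part of $f_c$, the $r$th eigenvalue cannot keep pace with $c$.

**Lemma 3.3** *Let $X_*\in\Omega$ and $c_*>0$ satisfy*

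$$0<f_{c_*}(X_*)\le\frac{8c_*^2}{\mu}\,\nu_{c_*}(X_*). \tag{15}$$

*If $c\ge c_*$, $X\in\Omega$ and $\theta(X)\le(c/c_*)f_{c_*}(X_*)$, then $\lambda_r(X)\le13\sqrt{c_*c}/\mu$.*

**Proof.** Let $\nu=\nu_{c_*}(X_*)\ge1$. Both $\theta(X)$ and $\theta(X_*)$ are at most $8\nu c_*c/\mu$. By (4) and the triangle inequality, $\|X-X_*\|\le8\sqrt{\nu c_*c}/\mu$. The Hoffman–Wielandt inequality [1] states that

$$\sum_i\big(\lambda_i(X)-\lambda_i(X_*)\big)^2\le\|X-X_*\|^2 .$$

So one of the $\nu$ indices $i\le r$ with $\lambda_i(X_*)\le5c_*/\mu$ satisfies $\lambda_i(X)\le5c_*/\mu+8\sqrt{c_*c}/\mu$. Since $\lambda_r(X)\le\lambda_i(X)$, the claim follows. □

### 3.2 Continuation through local minimizers

Put $B:=242\cdot13=3146$ and $K:=2e^2B^2<1.5\times10^8$. For $\rho>1$, define $\Gamma_0:=1$ and

$$\Gamma_{j+1}:=\Gamma_j\big(1+(\rho-1)\min\{1,\,B\kappa\rho^{-j/2}\}\big),\qquad j\ge0 .$$

We claim that

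$$\Gamma_j\le\tfrac12K\kappa^2\rho^3\qquad\text{for all }j. \tag{16}$$

Let $J$ be the least integer with $\rho^J\ge(B\kappa\rho)^2$. The first $J$ factors have product at most $\rho^J\le B^2\kappa^2\rho^3$. The logarithms of the remaining factors sum to at most

$$\frac{\rho-1}{\rho}\sum_{l\ge0}\rho^{-l/2}=1+\rho^{-1/2}\le2 .$$

This proves (16).

**Theorem 3.4** *Let $X^0$ and $c_0$ be as in (8), let $\rho>1$, and put $c_k=c_0\rho^k$. For each $k\ge1$, let $X^k$ be any local minimizer of $f_{c_k}$ on $\Omega$ with $f_{c_k}(X^k)\le f_{c_k}(X^{k-1})$. Then*

$$f_{c_k}(X^k)\le K\kappa^2\rho^4\,\underline\theta\qquad\text{for all }k .$$

*Every accumulation point $X^\infty$ of $\{X^k\}$ is feasible for (1) and satisfies $\theta(X^\infty)\le K\kappa^2\rho^4\underline\theta\le K\kappa^2\rho^4\bar\theta$.*

**Proof.** Write $g_k=f_{c_k}(X^k)$. The descent hypothesis gives

$$g_{k+1}\le g_k+(\rho-1)\,c_k\,t(X^k)\le\rho g_k. \tag{17}$$

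If $g_k\le2\underline\theta$ for all $k$, the bound holds. Otherwise let $\tau$ be the first index with $g_\tau>2\underline\theta$. By (8), $\tau\ge1$, and by (17), $g_\tau\le2\rho\underline\theta$. Since $X^\tau$ is B-stationary, Proposition 3.1 gives

$$g_\tau\le\tfrac12g_\tau+2c_\tau^2\,\nu_{c_\tau}(X^\tau)/\mu .$$

Thus (15) holds for $(X_*,c_*)=(X^\tau,c_\tau)$.

For $k\ge\tau$, (17) gives $\theta(X^k)\le g_k\le(c_k/c_\tau)g_\tau$. By Lemma 3.3, $\lambda_r(X^k)\le13\sqrt{c_\tau c_k}/\mu$. Now (11) and the trivial bound $c_kt(X^k)\le g_k$ yield

$$c_k\,t(X^k)\le\min\{1,\,B\kappa\rho^{-(k-\tau)/2}\}\,g_k .$$

Inserting this into (17) and using (16), we obtain $g_k\le\Gamma_{k-\tau}\,g_\tau\le K\kappa^2\rho^4\underline\theta$. Finally, $t(X^k)\le g_k/c_k\to0$ and $\theta(X^k)\le g_k$, which proves the last assertion. □

**Corollary 3.5** *For every instance of (1), $\underline\theta\le\bar\theta\le K\kappa^2\underline\theta$.*

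**Proof.** Let each $X^k$ with $k\ge1$ in Theorem 3.4 be a global minimizer, and let $\rho\downarrow1$. □

### 3.3 A single loop algorithm

Theorem 3.4 assumes that each stage reaches a local minimizer, while the MPA guarantees only B-stationarity. The following algorithm removes this assumption. Each iteration solves two convex problems of the kind solved in [5]. Spectral decompositions are chosen, and ties are broken, by any fixed rule.

**The Tilted MPA**

**Step 0.** Choose $0<\delta\le1/(4\sqrt n)$ and $0<\eta\le\min\{\delta^2/2,\ 1/(8\kappa)\}$, and put $\rho:=1+\eta$. Take $X^0$ and $c_0$ as in (8). Set $k:=0$.

**Step 1.** Set $c_{k+1}:=\rho c_k$ if $\operatorname{rank}(X^k)>r$, and $c_{k+1}:=c_k$ otherwise.

**Step 2.** Form a leading projector $P$ of $X^k$ and, with fresh signs, a tilted projector $P_\xi$. Let $X^{k+1}$ be whichever of $\mathcal M_{c_{k+1}}(X^k,P)$ and $\mathcal M_{c_{k+1}}(X^k,P_\xi)$ has the smaller value of $f_{c_{k+1}}$.

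**Step 3.** Set $k:=k+1$ and return to Step 1.

**Theorem 3.6** *Let $\{X^k\}$ be generated by the tilted MPA. Almost surely, every accumulation point is feasible for (1), and*

$$\mathbb E\,\limsup_{k\to\infty}\theta(X^k)\le2K\kappa^2\underline\theta .$$

*For an integer $N\ge1$, let $\widehat X$ be the first of $X^0,\dots,X^N$ with rank at most $r$, or $X^N$ if there is none. Then*

$$\mathbb E\big[\theta(\widehat X)+c_0\rho^N\,t(\widehat X)\big]\le2K\kappa^2\underline\theta. \tag{18}$$

**Proof.** Write $g_k=f_{c_k}(X^k)$, $h_k=f_{c_{k+1}}(X^k)$ and $t_k=t(X^k)$. Let $\mathbb E_k$ denote expectation given the signs drawn in the first $k$ iterations. For every choice of signs,

$$g_{k+1}\le h_k=g_k+\eta c_kt_k\le\rho g_k,\qquad \frac{g_{k+1}}{c_{k+1}}\le\frac{h_k}{c_{k+1}}\le\frac{g_k}{c_k}. \tag{19}$$

Apply (10) to $X^k$ with $c=c_{k+1}$. Take its convex combination, with weight $2\eta/\delta^2\le1$, with the bound $g_{k+1}\le h_k$. By (19), this gives

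$$\mathbb E_k\,g_{k+1}\le h_k-\eta c_{k+1}t_k+242\,\eta L\lambda_r(X^k)\frac{h_k}{c_{k+1}}\le g_k\Big(1+\frac{242\,\eta L\lambda_r(X^k)}{c_k}\Big). \tag{20}$$

Let $\tau\ge1$ be the first index with $g_\tau>2\underline\theta$. It is a stopping time, possibly infinite. Suppose it is finite, and put $h=h_{\tau-1}$. Then

$$g_{\tau-1}\le2\underline\theta<g_\tau\le h\le2\rho\underline\theta .$$

The untilted step from $X^{\tau-1}$ decreases $f_{c_\tau}$ by at most $h-g_\tau\le h-g_{\tau-1}\le\eta h$. Since $\underline\theta<h/2$ and $2\kappa\eta\le1/4$, Proposition 3.1 gives

$$h\le\tfrac12h+2c_\tau^2\,\nu_{c_\tau}(X^{\tau-1})/\mu+\tfrac14h .$$

So (15) holds for $(X_*,c_*)=(X^{\tau-1},c_\tau)$. For $k\ge\tau$, (19) gives $\theta(X^k)\le(c_k/c_\tau)h$, and Lemma 3.3 gives $\lambda_r(X^k)\le13\sqrt{c_\tau c_k}/\mu$.

For $k\ge\tau$, write $c_k=c_\tau\rho^{j_k}$. Define

$$w_k:=2\rho\underline\theta\quad(k<\tau),\qquad w_k:=g_k/\Gamma_{j_k}\quad(k\ge\tau).$$

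We check that $\{w_k\}$ is a supermartingale.

- If $k<\tau$, then $w_{k+1}\le w_k$, because $g_\tau\le2\rho\underline\theta$.
- If $k\ge\tau$ and $t_k=0$, then $j_{k+1}=j_k$ and $g_{k+1}\le g_k$.
- If $k\ge\tau$ and $t_k>0$, then $j_{k+1}=j_k+1$. By (19), (20) and the bound on $\lambda_r(X^k)$,
$$\mathbb E_k\,g_{k+1}\le g_k\big(1+\eta\min\{1,B\kappa\rho^{-j_k/2}\}\big)=g_k\,\Gamma_{j_k+1}/\Gamma_{j_k}.$$

A nonnegative supermartingale converges almost surely. Its limit, and its value at any bounded stopping time, have mean at most $w_0=2\rho\underline\theta$. By (16), $g_k\le\frac12K\kappa^2\rho^3w_k$ for all $k$. Since $\rho^4\le2$ and $\theta(X^k)\le g_k$, the bound on the upper limit follows. The bracket in (18) equals $g_k$ at the index $k$ of $\widehat X$, so (18) follows too.

Finally, $\{g_k\}$ is almost surely bounded. Either $c_k\to\infty$, and then $t_k\le g_k/c_k\to0$, or $t_k=0$ for all large $k$. In both cases every accumulation point has rank at most $r$. □

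**Remark 3.7** With the largest allowed $\delta$ and $\eta$, (18) gives $\mathbb E\,t(\widehat X)\le\varepsilon$ after $O\big((n+\kappa)\log(2+\kappa\underline\theta/(c_0\varepsilon))\big)$ iterations. A smaller tilt requires more iterations but leaves the approximation factor unchanged.

## 4 The case of a certified solution

In this section $H=E$. Let $\Pi$ denote metric projection. Then $\widehat H=E$ and

$$\mathcal M_c(X,P)=\Pi_\Omega\big(C-c(I-P)\big).$$

Let $(y,Y)$ solve the dual problem, and let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $C-Y$. Gao and Sun [5, Corollary 4.5] show that if $\sigma_r>\sigma_{r+1}$, then (1) has a solution $\overline X$ such that

$$\overline X=\Pi_{\mathcal S^n_+}\big(C+\operatorname{diag}(y)+Y\big)=\Pi_{\mathcal S^n(r)}(C-Y)\in\Omega,\qquad\sigma_r>\sigma_{r+1}, \tag{21}$$

where $\mathcal S^n_+$ is the positive semidefinite cone. We show that the same two singular values delimit an interval of good penalty parameters.

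**Theorem 4.1** *Let $H=E$, assume (21), and let $\sigma_{r+1}/2\le c<\sigma_r/2$. For every $X\in\Omega$ and every leading projector $P$ of $X$,*

$$\|\mathcal M_c(X,P)-\overline X\|\le\frac{2c}{\sigma_r}\,\|X-\overline X\|. \tag{22}$$

*Hence the MPA converges linearly to $\overline X$ from every point of $\Omega$, and $\overline X$ is the only B-stationary point and the only minimizer of (2).*

**Proof.** By (21), $\overline X$ has rank $r$ and $\lambda_r(\overline X)=\sigma_r$. Let $\overline P$ be the projector onto its range. We can write

$$C-Y=\overline X+R,\qquad C+\operatorname{diag}(y)+Y=\overline X-S,$$

where $R\overline X=S\overline X=0$, $R\preceq\sigma_{r+1}(I-\overline P)$ and $S\succeq0$. Adding the two equations gives

$$S_c:=\overline X-C+c(I-\overline P)-\tfrac12\operatorname{diag}(y)=\tfrac12(S-R)+c(I-\overline P)\succeq\big(c-\tfrac12\sigma_{r+1}\big)(I-\overline P). \tag{23}$$

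Also $S_c\overline X=0$. Hence $\langle\overline X-C+c(I-\overline P),X'-\overline X\rangle=\langle S_c,X'\rangle\ge0$ for all $X'\in\Omega$. This means that $\overline X=\Pi_\Omega(C-c(I-\overline P))$.

Next we compare $P$ with $\overline P$, by the argument of Vu and Lei [16]. We have $\overline X\succeq\sigma_r\overline P$, and $\langle P-\overline P,X\rangle\ge0$ by Fan's theorem. Therefore

$$\frac{\sigma_r}2\|P-\overline P\|^2=\sigma_r\langle I-P,\overline P\rangle\le\langle I-P,\overline X\rangle=\langle\overline P-P,\overline X\rangle\le\langle P-\overline P,X-\overline X\rangle .$$

By the Cauchy–Schwarz inequality,

$$\|P-\overline P\|\le\frac2{\sigma_r}\|X-\overline X\|,\qquad\langle I-P,\overline X\rangle\le\frac2{\sigma_r}\|X-\overline X\|^2. \tag{24}$$

Since $\Pi_\Omega$ is nonexpansive, $\|\mathcal M_c(X,P)-\overline X\|\le c\|P-\overline P\|$, and (22) follows. The remaining claims hold because $2c/\sigma_r<1$ and minimizers are B-stationary. □

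The interval need not be known in advance, since slow continuation passes through it.

**Theorem 4.2** *Let $H=E$ and assume (21).*

*(a) If $\rho c_0<\sigma_r/2$ and $\rho\,\sigma_{r+1}\le\sigma_r$, then every sequence in Theorem 3.4 equals $\overline X$ from some index on.*

*(b) If $c_0<\sigma_r/2$, then for all sufficiently small $\eta$, depending on the instance, the tilted MPA converges to $\overline X$ for every choice of the signs.*

**Proof.** (a) Let $k\ge1$ be the last index with $c_k<\sigma_r/2$. Then $c_k\ge\sigma_r/(2\rho)\ge\sigma_{r+1}/2$, so $X^k=\overline X$ by Theorem 4.1. If $l\ge k$ and $X^l=\overline X$, then $f_{c_k}(X^{l+1})\le f_{c_{l+1}}(X^{l+1})\le\bar\theta=f_{c_k}(\overline X)$. This forces $X^{l+1}=\overline X$.

(b) Fix $c'$ and $c''$ with $\max\{c_0,\sigma_{r+1}/2\}<c'<c''<\sigma_r/2$. Put $\gamma:=\frac12(1-2c''/\sigma_r)^2$. We first record three facts that hold for all $c\in[c',c'']$ and $X\in\Omega$.

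First, let $X^+$ be an untilted step from $X$. Strong convexity of the subproblem and (22) give

$$f_c(X)-f_c(X^+)\ge\tfrac12\|X-X^+\|^2\ge\gamma\|X-\overline X\|^2 .$$

By Theorem 4.1, (5) and (24), $0\le f_c(X^+)-\bar\theta\le c\langle I-P,\overline X\rangle\le\|X-\overline X\|^2$. Hence

$$f_c(X^+)-\bar\theta\le\frac{f_c(X)-\bar\theta}{1+\gamma},\qquad\gamma\|X-\overline X\|^2\le f_c(X)-\bar\theta. \tag{25}$$

Second, Theorem 4.1 gives $f_{\sigma_{r+1}/2}\ge\bar\theta$ on $\Omega$, so

$$(c'-\sigma_{r+1}/2)\,t(X)\le f_c(X)-\bar\theta. \tag{26}$$

Third, $\overline X$ has a neighborhood $U$, independent of $c$, $\delta$ and the signs, such that both trial points formed from any $X\in U\cap\Omega$ have rank at most $r$. To see this, let $P'$ be either trial projector and $X'$ the corresponding trial point. As $X\to\overline X$, we have $t(X)\to0$ and $\lambda_r(X)\to\sigma_r$. By (24), $P'\to\overline P$ and so $X'\to\overline X$, uniformly in these parameters. The optimality conditions for $X'$ provide $y'$ with

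$$S':=X'-C+c(I-P')-\operatorname{diag}(y')\succeq0,\qquad S'X'=0 .$$

The diagonal of the last equation gives $y_i'=\big((X'-C+c(I-P'))X'\big)_{ii}$. The same formula at $(\overline X,\overline P)$ gives $y_i/2$, so $S'-S_c\to0$ uniformly. By (23), $\operatorname{rank}(S')\ge n-r$ when $X$ is near $\overline X$. Then $\operatorname{rank}(X')\le r$.

Now suppose that $c_k\ge c'$ for some $k$, and let $k_0$ be the first such index. Then $c_{k_0}<\rho c'$. For small $\eta$, (19), (25) and (26) give

$$g_{k+1}-\bar\theta\le(1+\gamma)^{-1/2}(g_k-\bar\theta)\qquad\text{whenever }k\ge k_0\text{ and }c_{k+1}\le c''.$$

Also $g_{k_0}\le\max_\Omega f_{c''}$. By (25), there is an integer $\ell$, independent of small $\eta$ and of the signs, such that $X^k\in U$ whenever $k\ge k_0+\ell$ and $c_k\le c''$. Take $\eta$ so small that $\rho^{\ell+2}c'\le c''$. Then $c_{k_0+\ell+1}\le c''$. By induction, all iterates from $X^{k_0+\ell+1}$ on have rank at most $r$, and $c_k$ is never raised again. Thus $g_k\to\bar\theta$, and $X^k\to\overline X$ by (25).

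Suppose instead that $c_k<c'$ for all $k$. Then eventually $c_k$ equals a constant $c$, all iterates have rank at most $r$, and the algorithm is the unmodified MPA. By [5, Theorem 3.4], each accumulation point $X$ satisfies (6) for some leading projector $P$. Since $t(X)=0$, we have $\langle I-P,X'-X\rangle\ge0$ for all $X'\in\Omega$. So (6) also holds with $c'$ in place of $c$, and $X=\overline X$ by Theorem 4.1. □

## 5 Examples

In all three examples $H=E$.

**Example 5.1** *Without the tilt, the method can stall.* Let $n=2r+1$. Let $C$ be block diagonal, with $r$ all-ones blocks of size two and a last block equal to $1$. Then $X^0=C$, and its nonzero eigenvalues are $2$ ($r$ times) and $1$. The leading projector $P$ is unique, and $\langle P,X\rangle\le2r=\langle P,C\rangle$ on $\Omega$. Hence $C$ minimizes both $\theta$ and $\langle I-P,\cdot\rangle$ on $\Omega$, and $\mathcal M_c(C,P)=C$ for every $c$. The unmodified MPA stays at a matrix of rank $r+1$ under any schedule. In particular, local minimizers cannot be replaced by B-stationary points in Theorem 3.4.

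**Example 5.2** *The factor in Theorem 3.4 must grow with $\rho$.* Let $n=2$ and $r=1$, and let $C$ have unit diagonal and $C_{12}=1-\varepsilon$, where $0<\varepsilon<1$. In terms of $x=X_{12}\in[-1,1]$,

$$f_c=(x-1+\varepsilon)^2+c(1-|x|),\qquad\bar\theta=\varepsilon^2 .$$

The point $x=-1$ is a local minimizer for every $c\ge4$, with value $(2-\varepsilon)^2$. Take $c_0=\varepsilon/4$ and $\rho=16/\varepsilon^2$. Then $c_1=4/\varepsilon$ and $f_{c_1}(X^0)=4$. So the choice $x=-1$ for all $k\ge1$ satisfies the hypotheses of Theorem 3.4. Its value is at least $(\rho/16)\,\bar\theta$.

**Example 5.3** *The constant in Corollary 3.5 cannot be less than two.* Let $C=I$. Every feasible $X$ has trace $n$ and rank at most $r$, so $\bar\theta\ge\frac12(n^2/r-n)$. Let $Z$ range over the diagonal matrices with $r$ entries equal to $n/r$ and the rest zero. Each has $\theta(Z)=\frac12(n^2/r-n)$, and their average is $I$. Taking $X'=I$ in (7) and averaging over $Z$, we obtain $2\underline\theta\le\bar\theta$.

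**Remark 5.4** Some restriction on the model of [5] is needed. With off-diagonal bounds, the rank constrained problem can be infeasible while the dual bound is finite: take $r=1$ and require $X_{12}=0$. With zero weights allowed, deciding whether $\bar\theta=0$ includes the rank constrained positive semidefinite completion problem, which is NP-hard for every fixed $r\ge2$ [3].

## 6 Conclusions

For positive weights and no off-diagonal bounds, geometric continuation through local minimizers ends within a constant factor of the Lagrangian dual bound. The tilted MPA achieves such a factor in expectation. The factor does not depend on the dimension, the rank or the matrix $C$. For equal weights, the test of Gao and Sun also identifies penalty parameters for which their iteration converges to the global solution from every starting point.

Three questions remain. The best constant in Corollary 3.5 lies between $2$ and $K$, and we have not tried to optimize $K$. We do not know whether $\kappa^2$ can be replaced by $\kappa$. Finally, our theorems do not cover the exact implementation in [5], which uses another starting point and multiplies $c$ by $1.4$ or $4$ without waiting for a local minimizer. It would be useful to know whether that faster schedule has a similar guarantee after a small random perturbation of $C$.
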